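# A Short Proof That the Distribution-Dependent Weighted Union Bound Is Never Looser than the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we consider high-probability bounds on the true risk of a hypothesis selected from a finite class. The Union Bound (UB) divides the allowed failure probability equally among the hypotheses. The Distribution-Dependent Weighted UB (DDWUB) of Oneto and Ridella divides it according to their unknown true risks. Their main theorem gives sufficient conditions for DDWUB to be at least as tight as UB, and its proof uses a reduction to one variable, a unique fixed point, and an induction over the hypotheses. We prove the theorem with a single chain of two inequalities, which needs none of these steps and only three of the five conditions. A fourth condition then gives the fixed point in closed form. We also give short proofs, with wider parameter ranges, of the applications to the Hoeffding and Clopper–Pearson bounds.

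**Keywords:** union bound; distribution-dependent weights; finite hypothesis class; Clopper–Pearson bound; statistical learning theory

## 1. Introduction

A learning algorithm uses the same sample to select a hypothesis and to measure its error, so a guarantee on the true error has to account for the selection. For a finite class, the standard solution is the Union Bound (UB) [1]. It charges the same price for every hypothesis, including those which have almost no chance of being selected.

Let $h_1,\dots,h_m$, with $m\ge2$, be binary classifiers, and let $\mathcal I=\{1,\dots,m\}$. Denote by $R_j$ the probability that $h_j$ errs and by $\hat R_j\in\{0,1/n,\dots,1\}$ its error frequency on $n$ independent, identically distributed examples. Write $R=(R_1,\dots,R_m)$. Let $\mathtt L$ and $\mathtt U$ be $[0,1]$-valued confidence limits for a single hypothesis, so that

$$\mathbb P\{R_j<\mathtt L(\hat R_j,\alpha)\}\le\alpha,\qquad \mathbb P\{R_j>\mathtt U(\hat R_j,\alpha)\}\le\alpha,\qquad \forall\alpha\in(0,1).$$

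The limits of Hoeffding [2] and of Clopper and Pearson [3] are recalled in Appendix A. Fix $\delta\in(0,1)$ and an index $i$ of interest. The UB lower limits, and the UB upper limit for $h_i$, are

$$l_j=\mathtt L\Big(\hat R_j,\frac{\delta}{2m}\Big),\qquad u=\mathtt U\Big(\hat R_i,\frac{\delta}{2m}\Big).$$

The Distribution-Dependent Weighted UB (DDWUB) was introduced by Oneto, Ridella, and Anguita [4] and developed by Oneto and Ridella [5]. It allows the share assigned to each hypothesis to depend on $R$.

**Theorem 1** (DDWUB [5])**.** *Let $f_1,\dots,f_m:[0,1]^m\to(0,1)$ be fixed before sampling, with $\sum_jf_j=1$, and let*

$$\mathcal C=\Big\{r\in[0,1]^m:\ l_j\le r_j\le \mathtt U\Big(\hat R_j,\frac{\delta f_j(r)}{2}\Big)\ \ \forall j\in\mathcal I\Big\}.$$

*Then $\mathbb P\{R\in\mathcal C\}\ge1-\delta$.*

Indeed, the numbers $f_j(R)$ are not random, so the $2m$ failure probabilities add up to at most $\delta/2+\delta/2$.

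The resulting upper bound on $R_i$ is $\sup_{r\in\mathcal C}r_i$. It could exceed $u$, because a large candidate value $r_i$ may receive a small weight and so relax its own constraint. The main theorem of Oneto and Ridella [5, Theorem 5] gives conditions which exclude this. Their leading example, inspired by the priors of Catoni [6], is

$$f_j(r)=\frac{e^{-\gamma\max[\theta,r_j]}}{\sum_{k\in\mathcal I}e^{-\gamma\max[\theta,r_k]}},\qquad \gamma\ge0,\quad\theta\in[0,1].\tag{1}$$

The proof in [5], which is the only one of the general theorem known to us, characterizes the optimum and then follows it as the other coordinates change. We show directly that every vector with $r_i>u$ violates the $i$th constraint. The optimum never has to be found.

Several earlier ideas are related to this argument. The first is that $u$ is a fixed point when the weights are uniform, which is the base case of the induction in [5]. The second is to bound all solutions of $t\le\psi(t)$ by evaluating $\psi$ at one point, a device familiar from local Rademacher complexities [7]. The third is to examine a confidence region through a worst-case parameter vector, as Zrnic and Fithian [8] do for inference on the best of several candidates. Their intervals, like those of [9,10], are never wider than the simultaneous ones, but these are different constructions from DDWUB.

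Section 2 treats Hoeffding's limits. Section 3 proves the general theorem and applies it to the Clopper–Pearson limits. Section 4 evaluates the bound in closed form, and Section 5 concludes. The main theorem is proved where it is stated. Known results and the other proofs are in Appendices A and B. No result of [4,5] is assumed.

## 2. Comparison with the Union Bound: Simplified Setting

From now on the sample is fixed, and we write

$$G(r)=\mathtt U\Big(\hat R_i,\frac{\delta f_i(r)}2\Big).$$

Every $r\in\mathcal C$ satisfies $r_i\le G(r)$. It is therefore enough to prove that

$$r\in[0,1]^m,\quad r_i\le G(r)\quad\Longrightarrow\quad r_i\le u.\tag{2}$$

Consider first Hoeffding's limits, for which

$$u=\min[1,\hat R_i+\varepsilon],\qquad\varepsilon=\sqrt{\frac{\ln(2m/\delta)}{2n}}.$$

**Theorem 2.** *With Hoeffding's limits and the weights (1), implication (2) holds whenever $\theta\ge u$ and*

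$$\gamma\le4n\varepsilon=\sqrt{8n\ln(2m/\delta)}.$$

The proof, in Appendix B, amounts to expanding a square.

Since $8\ln(2m/\delta)>4$, this contains [5, Theorem 4], which assumes $\gamma\le2\sqrt n$. For $m=1000$ and $\delta=0.05$, the range extends to about $9.2\sqrt n$. The next example shows that, in general, it cannot be enlarged by a factor greater than $m/(m-1)$.

**Example 1.** Suppose that all empirical errors are equal, that $\theta=u<1$, and that $\gamma>4n\varepsilon\, m/(m-1)$. Take $r_i=u+s$ with $0<s\le1-u$, and $r_j=l_j\le\theta$ for $j\ne i$. The arithmetic–geometric mean inequality gives

$$\frac1{f_i(r)}=1+(m-1)e^{\gamma s}\ge m\,e^{\gamma s(m-1)/m}.$$

Hence, for all sufficiently small $s>0$,

$$\frac1{2n}\ln\frac{2}{\delta f_i(r)}\ge\varepsilon^2+\frac{\gamma(m-1)}{2nm}\,s\ge(\varepsilon+s)^2.$$

Thus $u<r_i\le G(r)$, and (2) fails.

## 3. Comparison with the Union Bound: General Setting

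Now let the limits and the weights be arbitrary. Let $l^{t}$ be the vector with $t$ in position $i$ and $l_j$ in every position $j\neq i$. The quantity studied in [5] is

$$r_i^*=\sup\{t\in[0,1]:\ t\le G(l^t)\}.\tag{3}$$

Theorem 5 of [5] asserts that $r_i^*\le u$ under the following conditions, where $\theta\in[0,1]$. The first two are the hypotheses it inherits from Lemmas 6 and 7 of that paper.

- **(C1)** $G$ is nonincreasing in $r_j$ for every $j\ne i$.
- **(C2)** $G(r'')-G(r')<r_i''-r_i'$ whenever $r'$ and $r''$ differ only in coordinate $i$ and $r_i'<r_i''$.
- **(C3)** $\theta\ge u$, and all weights equal $1/m$ on $[0,\theta]^m$.
- **(C4)** Each $f_j$ is unchanged when $r_j$ varies within $[0,\theta]$.
- **(C5)** $f_i$ is strictly increasing in $r_j$ on $(\theta,1]$ for every $j\ne i$.

**Theorem 3** (Main theorem)**.** *Under (C1)–(C3), implication (2) holds. In particular, $r_i\le u$ for every $r\in\mathcal C$, and*

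$$r_i^*\le\mathtt U\Big(\hat R_i,\frac{\delta}{2m}\Big).$$

**Proof.** Let $e_i$ be the $i$th coordinate vector. By (C3), $f_i(ue_i)=1/m$, so $G(ue_i)=u$. If $r_i>u$, then

$$G(r)\ \overset{\text{(C1)}}{\le}\ G(r_ie_i)\ \overset{\text{(C2)}}{<}\ G(ue_i)+r_i-u\ =\ r_i.\qquad\square$$

In [5], $r_i^*$ is also described as an attained maximum and as a unique fixed point, and it is computed by bisection. These properties follow from Theorem 3, together with an explicit value.

**Corollary 1.** *Assume (C1), (C3), (C4), and implication (2), all of which hold under (C1)–(C4). Then the supremum in (3) is attained at*

$$r_i^*=G(l^0),$$

*and this is the only fixed point of $t\mapsto G(l^t)$.*

The proof is in Appendix B and needs no continuity assumption.

The requirement $\theta\ge u$ involves the sample, while Theorem 1 needs weight functions fixed in advance. Following [5, Lemma 8], we let the threshold depend on the smallest true risk. Fix a function $\Theta:[0,1]\to[0,1]$ such that, for all $\rho\in[0,1]$ and $s\in\{0,1/n,\dots,1\}$,

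$$\mathtt L\Big(s,\frac\delta{2m}\Big)\le\rho\quad\Longrightarrow\quad\mathtt U\Big(s,\frac\delta{2m}\Big)\le\Theta(\rho).\tag{4}$$

With the argument $\delta/2m$ omitted, the following choices satisfy (4).

- For any limits, take $\Theta(\rho)=\max\{\mathtt U(s):\mathtt L(s)\le\rho\}$, with $\max\emptyset=0$.
- For Hoeffding's limits, take $\Theta(\rho)=\min[1,\rho+2\varepsilon]$, as in [5].
- If $\mathtt U$ is nondecreasing and $\mathtt L^{-1}$ is a nondecreasing function with $\mathtt L^{-1}(\mathtt L(s))\ge s$, take $\Theta=\mathtt U\circ\mathtt L^{-1}$, again as in [5]. In this case $\mathtt L(s)\le\rho$ gives $s\le\mathtt L^{-1}(\rho)$.

**Corollary 2.** *Let $\mathtt L$ be nondecreasing in its first argument, and let $i$ minimize the empirical error. Let $(f^\theta)_{\theta\in[0,1]}$ be a family of weights, fixed before sampling, for which (2) holds whenever $\theta\ge u$. Then (2) also holds, for all $r$ with $r_j\ge l_j$ for every $j$, with the data-independent weights*

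$$f_j(r)=f_j^{\Theta(\min_kr_k)}(r).$$

*If these hypotheses hold for every sample, then with probability at least $1-\delta$*

$$R_i\le\sup_{r\in\mathcal C}r_i\le u.$$

The proof is in Appendix B.

### 3.1. From Theory to Practice

It remains to check the conditions for the Clopper–Pearson limits and the weights (1). If $\hat R_i=1$, then $G\equiv u=1$ and (2) is immediate. Otherwise put $k=n\hat R_i<n$, let $b$ be the $\mathrm{Beta}(k+1,n-k)$ density, and let $S(t)=\int_t^1b(x)\,dx$. For $p\in(0,1)$, define

$$V(p)=\mathtt U\Big(\hat R_i,\frac{\delta p}2\Big)=S^{-1}\Big(\frac{\delta p}{2}\Big),\qquad\Gamma(p)=\frac{b(V(p))}{\frac\delta2\,p(1-p)}.$$

**Lemma 1.** *If $\theta\ge u$ and $\gamma<\Gamma(p)$ for all $p\in(0,1)$, then the weights (1) satisfy (C1)–(C4).*

**Lemma 2.** *For all $0\le k<n$ and $\delta,p\in(0,1)$, we have $\Gamma(p)>\frac38\sqrt n$.*

Both proofs are in Appendix B. Consequently, Theorem 3 and its corollaries apply for every $\gamma\le\frac38\sqrt n$.

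Lemma 1 is the chain-rule computation of [5, Lemma 11], included for completeness. Lemma 2 replaces the longest calculation of that paper, which combines Stirling's formula with a relative-entropy tail bound to obtain the constant $2/(\sqrt{2\pi}\,e^{7/6})\approx0.2485$. Our proof uses the monotonicity of $b/S$ and Chebyshev's inequality. It also covers the value $\gamma=\sqrt n/4$ used in [5], which lies slightly outside the range given by that constant.

### 3.2. Observation

The original proof of the main theorem has four steps:

1. reduce the optimization over $\mathcal C$ to one variable;
2. identify the optimum with a fixed point, which must exist and be unique;
3. show that this point is $u$ when all the other coordinates are at most $u$;
4. raise those coordinates one at a time and compare the fixed points by induction, using (C5) and the monotonicity of $\mathtt U$ in its second argument.

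The proof of Theorem 3 keeps only the identity $G(ue_i)=u$ from the third step. The comparison vectors $ue_i$ and $r_ie_i$ need not belong to $\mathcal C$, so the lower limits play no part and there are no cases to distinguish. Moreover, (2) concerns one vector at a time. This is why Corollary 2 can let the threshold vary with $r$ without checking (C1) and (C2) again.

## 4. Closed Form Results

Take the weights (1) with a given $\theta\ge u$. Use either Hoeffding's limits with $\gamma\le4n\varepsilon$ or the Clopper–Pearson limits with $\gamma\le\frac38\sqrt n$. In both cases (2), (C3), and (C4) hold. So does (C1), because $f_i$ is nondecreasing in $r_j$ for $j\neq i$ and $\mathtt U$ is nonincreasing in its second argument. Corollary 1 gives

$$r_i^*=\mathtt U\Big(\hat R_i,\frac{\delta}{2M}\Big),\qquad M=1+\sum_{j\ne i}e^{-\gamma\max[0,\,l_j-\theta]}\le m.\tag{5}$$

Thus DDWUB is UB with $m$ replaced by an effective number of hypotheses $M$. Formula (5) makes exact the approximation discussed in [5, Section 3.2], and extends the evaluation made for a particular sample in [5, Section 4].

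For the Clopper–Pearson limits with $\hat R_i<1$, the function $\mathtt U$ is strictly decreasing in its second argument. If also $\gamma>0$, it follows that $r_i^*<u$ exactly when $l_j>\theta$ for some $j\ne i$.

## 5. Conclusions and Discussion

The theorem that DDWUB is never looser than UB follows by comparing an arbitrary candidate vector with two points on a coordinate axis. The argument needs fewer hypotheses than the original statement. Under the original hypotheses it also gives the fixed point explicitly, so no bisection is needed at a given threshold $\theta\ge u$.

For Hoeffding's limits, our range of $\gamma$ is optimal for (2) up to the factor $m/(m-1)$. For the Clopper–Pearson limits, the constant $3/8$ was chosen to keep the proof short, and we do not claim that it is optimal.

## Appendix A. Known Results

The two results below only establish that the concrete limits are valid. Theorem 3 uses neither.

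**Theorem A1** ([2])**.** *The following are confidence limits in the sense of Section 1:*

$$\mathtt L(s,\alpha)=\max\Big[0,\,s-\sqrt{\tfrac{\ln(1/\alpha)}{2n}}\Big],\qquad\mathtt U(s,\alpha)=\min\Big[1,\,s+\sqrt{\tfrac{\ln(1/\alpha)}{2n}}\Big].$$

**Theorem A2** ([3])**.** *For $k>0$, let $\mathtt L(k/n,\alpha)$ be the $\alpha$-quantile of $\mathrm{Beta}(k,n-k+1)$. For $k<n$, let $\mathtt U(k/n,\alpha)$ be the $(1-\alpha)$-quantile of $\mathrm{Beta}(k+1,n-k)$. Put $\mathtt L(0,\alpha)=0$ and $\mathtt U(1,\alpha)=1$. These are confidence limits in the sense of Section 1, and both are increasing in $k$.*

## Appendix B. Proofs

**Proof (Theorem 2).** Suppose that $r_i\le G(r)$ and $r_i=u+s$ with $s>0$. Then $u<1$, so $u=\hat R_i+\varepsilon$. The denominator in (1) is at most $me^{-\gamma\theta}$, and $\max[\theta,r_i]\le\theta+s$. Hence $f_i(r)\ge e^{-\gamma s}/m$, and the constraint gives

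$$(\varepsilon+s)^2\le\frac1{2n}\ln\frac2{\delta f_i(r)}\le\varepsilon^2+\frac{\gamma s}{2n}\le\varepsilon^2+2\varepsilon s.$$

Thus $s^2\le0$, a contradiction. $\square$

**Proof (Corollary 1).** Put $c=G(l^0)$. By (C1) and (C3), $c\le G(0,\dots,0)=u\le\theta$. For $t\le\theta$, (C4) gives $G(l^t)=c$. For $t>\theta$, (2) gives $G(l^t)<t$. Hence the set in (3) is $[0,c]$, and $c$ is the only fixed point. $\square$

**Proof (Corollary 2).** Let $r_j\ge l_j$ for all $j$. Then $\min_jr_j\ge\min_jl_j=l_i$, so (4) with $s=\hat R_i$ shows that the number $\theta=\Theta(\min_jr_j)$ is at least $u$. At this vector $f_i(r)=f_i^\theta(r)$. Therefore $r_i\le G(r)$ implies $r_i\le u$, by (2) for $f^\theta$. The last assertion holds on the event $R\in\mathcal C$ of Theorem 1. $\square$

**Proof (Lemma 1).** Conditions (C3) and (C4) are read off from (1). Since $G=V\circ f_i$, with $V$ decreasing and $f_i$ nondecreasing in $r_j$ for $j\ne i$, (C1) holds.

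As a function of $r_i$, $G$ is continuous, and it is constant on $[0,\theta]$. For $r_i>\theta$, writing $p=f_i(r)$, we have

$$\frac{\partial G}{\partial r_i}=V'(p)\,\frac{\partial f_i}{\partial r_i}=\frac{-\delta}{2b(V(p))}\cdot\big(-\gamma p(1-p)\big)=\frac\gamma{\Gamma(p)}<1.$$

So $r_i-G(r)$ is strictly increasing in $r_i$, which is (C2). $\square$

The next proof is an elementary instance of two known facts about log-concave distributions. Their hazard rate is nondecreasing [11], and beyond the median it is at least a constant divided by the standard deviation [12]. We prove what we need directly.

**Proof (Lemma 2).** The density $b(x)$ is proportional to $x^k(1-x)^{n-k-1}$. For $t\in(0,1)$, the substitution $x=t+(1-t)y$ gives

$$\frac{S(t)}{b(t)}=(1-t)\int_0^1\Big(1+\frac{1-t}{t}\,y\Big)^k(1-y)^{n-k-1}\,dy.$$

The right side decreases with $t$, so $b/S$ is increasing. Now put $t=V(p)$ and $\lambda=b(t)/S(t)$. Then $b(x)\le\lambda S(x)\le\lambda$ for all $x\in(0,t]$.

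Let $T$ have density $b$. Its variance is

$$\frac{(k+1)(n-k)}{(n+1)^2(n+2)}\le\frac1{4n}.$$

By Chebyshev's inequality, $T$ falls outside the interval of length $2/\sqrt n$ centered at its mean with probability at most $1/4$. The part of that interval below $t$ has probability at most $2\lambda/\sqrt n$. Hence

$$1-\frac{3p}4<1-\frac{\delta p}2=\mathbb P\{T\le t\}\le\frac14+\frac{2\lambda}{\sqrt n},$$

which gives $\lambda>\frac38\sqrt n\,(1-p)$. Since $S(t)=\delta p/2$, we conclude that $\Gamma(p)=\lambda/(1-p)>\frac38\sqrt n$. $\square$
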